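# PROBABILISTIC BRANCH AND BOUND WITH GRADED PARTITIONS: THE NUMBER OF SUBREGIONS NEEDED FOR CONVEX LEVEL SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic branch and bound (PBnB) describes a quantile level set of a black-box function by maintained and pruned boxes, and tolerates a misclassified volume $\varepsilon$. We determine how many boxes this takes in the worst case for convex level sets in the $n$-dimensional unit cube. The answer holds for all $n\ge2$ and all small $\varepsilon$, up to a constant factor per coordinate. For a fixed quantile level at most $1/4$, the number is $(\Theta(n^{1/4}/\varepsilon))^{n-1}$. It rises to $(\Theta(n^{3/4}/\varepsilon))^{n-1}$ if every maintained or pruned box must be entirely correct, and to $(\Theta(n/\varepsilon))^{n-1}$ if every cut divides a longest side equally. The first bound cannot be improved by any dynamic branching rule, and it is attained by a grid that is fixed in advance in all coordinates but one. The main tool is a version for the cube of Ball's bound on the Gaussian surface area of convex sets. It also shows that, for a noise-free quasiconvex function and fixed $\varepsilon$, $\exp(O(\sqrt n\ln n))$ evaluations suffice when the output need not consist of boxes.

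## 1 INTRODUCTION

When a complex system can only be explored by simulation, a decision maker often wants a set of good designs and not just one. Partition-based methods suit this goal because boxes are easy to sample, store and interpret. Nested partitions (Shi and Ólafsson 2000) and empirical stochastic branch and bound (Xu and Nelson 2013) use a partition to search for an optimum. Probabilistic branch and bound (PBnB) uses it to approximate the set of the best $\delta$ fraction of solutions (Zabinsky, Wang, Prasetio, Ghate, and Yen 2011). Huang and Zabinsky (2013) added a confidence interval for the quantile, with which each subregion is maintained, pruned or divided into $B$ equal parts. They allow a volume $\varepsilon$ to be labeled wrongly, and this separates their method from deterministic ones such as set inversion (Jaulin and Walter 1993). They report a large sampling effort already in two dimensions, and suggest adjusting the partitioning scheme dynamically.

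Every subregion has to be examined, so the number of subregions is a cost that no design of sample sizes can remove. How does it grow with the dimension $n$? How much can dynamic branching save, and how much does the tolerance save? For fixed $n$, the order $\varepsilon^{-(n-1)}$ is familiar from decision trees (Scott and Nowak 2006). Bachoc, Cesari, and Gerchinovitz (2021) and Croci, Haji-Ali, and Powell (2025) analyze adaptive refinement for level sets of smooth functions. These analyses do not identify the dependence on $n$. For convex sets, the boundary meets $O(nk^{n-1})$ cells of a grid with $k$ intervals per axis (Harms and Yoshida 2022). This leads to $(Cn/\varepsilon)^{n-1}$ boxes, the best bound for the cube that we know of.

We answer the three questions for convex level sets. The worst-case number of subregions lies between $(cn^\gamma/\varepsilon)^{n-1}$ and $(Cn^\gamma/\varepsilon)^{n-1}$, with $\gamma$ given in Table 1. The quantile level $\delta\le1/4$ and the branching number $B$ are fixed, $\varepsilon$ is small, and the constants depend on neither $n$ nor $\varepsilon$.

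Table 1: The exponent $\gamma$ for convex level sets.

| | Exact labels | Tolerant labels |
|---|---|---|
| Equal branching | $1$ | $1$ |
| Free branching | $3/4$ | $1/4$ |

Thus, in the worst case, the tolerance is worth only a constant factor per coordinate under equal branching. With well-placed cuts it is worth a factor $\sqrt n$ per coordinate. We give a variant of PBnB that attains the exponent $1/4$. No branching rule attains a smaller one, even if it knows the objective function completely.

The exponent $1/4$ comes from Gaussian geometry. Ball (1993) proved that convex sets have Gaussian surface area $O(n^{1/4})$, and Nazarov (2003) showed with a random polytope that this is sharp. Klivans, O'Donnell, and Servedio (2008) deduced that convex sets can be learned from $n^{O(\sqrt n)}$ Gaussian samples at fixed accuracy. Black, Blais, and Harms (2024) obtained $\exp(\tilde O(n^{3/4}))$ on the discrete cube $\{-1,0,1\}^n$. Ball's bound is false on the solid cube, where a box can have surface area of order $n$. We show that it becomes true when distances near the faces are suitably stretched. Our lower bounds use Nazarov's polytope, together with a cancellation estimate that holds for arbitrary disjoint boxes.

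Section 2 defines the problem and the algorithm. Section 3 proves the bounds in Table 1. Section 4 shows that far fewer evaluations suffice without boxes, and Section 5 concludes.

## 2 Probabilistic Branch and Bound with Graded Partitions

Let $S=[0,1]^n$ with $n\ge2$, and let $v$ denote volume. Other box constraints reduce to this case by rescaling. For an objective function $f$ on $S$, define

$$y(\delta,S)=\min\{y: v(\{f\le y\})\ge\delta\},\qquad L(\delta,S)=\{x\in S: f(x)\le y(\delta,S)\}.$$

We call $f$ *quasiconvex* if all sets $\{f\le y\}$ are closed and convex. Every closed convex $L\subset S$ of volume $\delta$ equals $L(\delta,S)$ for the convex function $f(x)=\operatorname{dist}(x,L)$.

A *box* is a product of intervals, and we ignore overlaps along faces. In a *labeled partition* of $S$, each box is maintained, pruned or undecided. Let $M$, $P$ and $U$ be the corresponding unions.

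- The partition is *$\varepsilon$-tolerant* for $L$ if $v(M\triangle L)\le\varepsilon$.
- It is *$\varepsilon$-exact* if $v(M\setminus L)=v(P\cap L)=0$ and $v(U)\le\varepsilon$.

An $\varepsilon$-exact partition is $\varepsilon$-tolerant. A run of PBnB whose wrongly maintained, wrongly pruned and undecided volumes are each at most $\varepsilon$ yields a $3\varepsilon$-tolerant partition.

Under *equal branching*, each step divides a longest side of a box into $B$ equal parts. Under *free branching*, each step cuts a box across any coordinate at any position. In both cases the choices may depend on $f$ in any way.

Our partition is built from the weight

$$w(z)=\big(z(1-z)+1/n\big)^{4/5},\qquad T(z)=\int_0^z\frac{du}{w(u)},\qquad 0\le z\le1. \tag{1}$$

Note that $w\le1$, $|w'|\le n^{1/5}$, and $T(1)\le\int_0^1(u(1-u))^{-4/5}du<10$. The *graded grid* with $k$ intervals has breakpoints $T^{-1}(jT(1)/k)$ for $j=0,\dots,k$.

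Suppose $k\ge20n^{1/4}$. Since $d\ln w/dT=w'$, the weight varies by a factor of at most $e^{1/2}<2$ on each interval $I$ of the grid. Hence

$$|I|\le 10/k\qquad\text{and}\qquad |I|\le 20\,w(z)/k\quad\text{for every }z\in I. \tag{2}$$

Applying the grid to the first $n-1$ coordinates gives $k^{n-1}$ *base cells* $b$ and *columns* $b\times[0,1]$. The algorithm below assumes noise-free evaluations, and $C_1\ge20$ is the absolute constant of Theorem 3.

### Probabilistic Branch and Bound with Graded Partitions (Graded PBnB)

**Step 0.** Initialize: Choose $\delta,\alpha,\varepsilon\in(0,1)$ and a sample size $N_0$. Set $q=\lceil2/\varepsilon\rceil$. Let $k$ be the least integer with $k\ge4C_1n^{1/4}/\varepsilon$ and $(k/10)^{n-1}\ge12\varepsilon^{-1}\ln(4/\alpha)$.

**Step 1.** Build Interval Estimate: Evaluate $f$ at $N_0$ independent uniform points. Form the usual order-statistic interval $[y^-,y^+]$ for $y(\delta,S)$ with confidence $1-\alpha/2$ (Conover 1999), allowing infinite endpoints.

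**Step 2.** Branch: Divide $S$ into the $k^{n-1}$ columns, and each column into $q$ pieces of equal height.

**Step 3.** Sample: Independently for each base cell $b$, draw $Z_b$ uniformly from $b$. Evaluate $f(Z_b,z)$ at the mid-height $z$ of each piece of the column.

**Step 4.** Update: Maintain a piece if its value is at most $y^-$, prune it if its value exceeds $y^+$, and leave it undecided otherwise. Within each column, merge adjacent pieces with the same label.

Steps 1 and 4 follow Huang and Zabinsky (2013). The change is in Step 2, where the cuts crowd toward the faces of $S$. For fixed $\alpha$, only $k=O(n^{1/4}/\varepsilon)$ intervals per coordinate are used.

## 3 Performance Analysis

The analysis has three parts. First, Theorem 1 bounds the volume of a weighted layer around the boundary of a convex set. Corollary 2 and Theorems 3 and 4 convert this into upper bounds and a guarantee for the algorithm. Second, Lemma 5 and Theorem 6 give matching lower bounds for free branching. Third, Theorem 7 treats equal branching, and Corollary 8 collects the results. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

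For a halfspace $H=\{x:a\cdot x\le\beta\}$ with $a\ne0$, define

$$\nu_H(x)=\Big(\sum_{i=1}^n a_i^2\,w(x_i)^2\Big)^{1/2},\qquad g_H(x)=\frac{a\cdot x-\beta}{\nu_H(x)}.$$

Every closed convex $L\subset S$ is the intersection of countably many halfspaces. For such a family, $G=\sup_Hg_H$ satisfies $L=\{x\in S:G(x)\le0\}$.

**Theorem 1** For every nonempty finite or countable family of halfspaces and every $s>0$,

$$v(\{x\in S:|G(x)|<s\})\le Cn^{1/4}s. \tag{3}$$

*Proof.* The maxima over finite subfamilies increase to $G$, so by Fatou's lemma we may assume that the family is finite. Put $\lambda=n^{1/5}$, $\tau=n^{-1/4}/4$ and $W=w^2$. The claim is trivial for $s>\tau$, so let $s\le\tau$. Differentiating (1) gives

$$|W''(z)|\le4\big(z(1-z)+1/n\big)^{-2/5}\le4\lambda^2,\qquad |W'(0)|=|W'(1)|\le2n^{-3/5}. \tag{4}$$

Fix a halfspace, and write $g=g_H$, $w_i=w(x_i)$, $w_i'=w'(x_i)$ and $\theta_i=a_iw_i/\nu_H(x)$. Then $\sum_i\theta_i^2=1$ and $\partial_i\ln\nu_H=\theta_i^2w_i'/w_i$. Therefore

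$$w_i\,\partial_ig=\theta_i-g\,\theta_i^2w_i',\qquad w_i^2\,\partial_i^2g=-2\theta_i^3w_i'+g\Big(3\theta_i^4w_i'^2-\tfrac12\theta_i^2W''(x_i)\Big).$$

Wherever $|g|\le2\tau$ we have $|g|\lambda\le1/2$, and so

$$\frac14\le\sum_iw_i^2(\partial_ig)^2\le\frac94,\qquad \sum_iw_i^2\,\partial_i^2g\ge-2\lambda-5|g|\lambda^2\ge-5\lambda. \tag{5}$$

The functions $g_H$ are analytic. Hence $G$ agrees with a single $g_H$ near almost every point, and (5) holds for $G$ almost everywhere on $\{|G|\le2\tau\}$.

Let $\psi$ be the $C^1$ function that vanishes on $(-\infty,-s]$ and has the following derivative. It rises linearly from $0$ to $1$ on $[-s,s]$, falls linearly to $0$ on $[s,s+\tau]$, and is zero afterwards. Put $F=\psi(G)$, so that $0\le F\le2\tau$. The chain rule and (5) give, almost everywhere,

$$\sum_iW(x_i)\,\partial_i^2F\ \ge\ \frac1{8s}\mathbf 1\{|G|<s\}-\frac9{4\tau}-5\lambda. \tag{6}$$

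On each line parallel to the $i$th axis, $F$ is continuous and piecewise analytic. Its derivative can only jump upward, because $G$ is a maximum and $\psi'\ge0$. Integrating by parts twice on each piece yields

$$\int_0^1W\,\partial_i^2F\,dx_i\le\Big[W\,\partial_iF-W'F\Big]_0^1+\int_0^1W''F\,dx_i.$$

By (5), $|w_i\partial_iF|\le3/2$. Since $w(0)=w(1)=n^{-4/5}$, the boundary term is at most $3n^{-4/5}+8\tau n^{-3/5}$ by (4). Integrate over the other coordinates and sum over $i$. With $X$ uniform on $S$,

$$\int_S\sum_iW(x_i)\,\partial_i^2F\,dx\le3n^{1/5}+8\tau n^{2/5}+2\tau\,E\Big|\sum_iW''(X_i)\Big|. \tag{7}$$

The variables $W''(X_i)$ are independent. By (4), their means are at most $4n^{-3/5}$ in absolute value and their second moments are at most $160$. The last expectation is therefore at most $C\sqrt n$. Combining (6) and (7),

$$v(\{|G|<s\})/s\le C\big(1/\tau+\tau\sqrt n+n^{1/5}\big)\le Cn^{1/4}.\qquad\square$$

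The terms $1/\tau$ and $\tau\sqrt n$ play the roles of the normal expansion and the dilation in Nazarov's Gaussian proof. The power $4/5$ in (1) is large enough to make $W''$ square integrable uniformly in $n$, and small enough to keep $T(1)$ bounded.

**Corollary 2** For every closed convex $L\subset S$ and $0<s\le n^{-1/4}/4$, there is a Lipschitz function $F:S\to[0,1]$ with

$$\int_S(F-\mathbf 1_L)^2\le Cn^{1/4}s,\qquad \int_S\sum_iw(x_i)^2(\partial_iF)^2\le Cn^{1/4}/s. \tag{8}$$

*Proof.* Choose finitely many halfspaces containing $L$ whose intersection with $S$ exceeds $L$ by volume at most $s$. Define $G$ from them and take $F=\min\{1,\max\{0,1-G/s\}\}$. Almost everywhere outside $\{0<G<s\}$, the function $F$ equals $\mathbf 1\{G\le0\}$ and has zero gradient. Inside this layer, the second integrand is at most $9/(4s^2)$ by (5). Now apply Theorem 1. $\square$

We next bound the error made by judging a whole column from one random line. For a closed convex $L$, set

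$$M_Z(L)=\bigcup_b\ b\times\{z:(Z_b,z)\in L\}.$$

By convexity, this set has at most one box in each column.

**Theorem 3** Let $L\subset S$ be closed and convex, and let $k\ge20n^{1/4}$.

(i) $E\,v(M_Z(L)\triangle L)\le C_1n^{1/4}/k$ for an absolute constant $C_1\ge20$.

(ii) If the graded grid is applied to all $n$ coordinates, the cells that meet both $L$ and $S\setminus L$ have total volume at most $Cn^{3/4}/k$.

Consequently, for $0<\varepsilon\le1$, free branching produces an $\varepsilon$-tolerant partition with at most $(Cn^{1/4}/\varepsilon)^{n-1}$ boxes, and an $\varepsilon$-exact partition with at most $(Cn^{3/4}/\varepsilon)^{n-1}$ boxes.

*Proof.* (i) Let $\Pi$ be the orthogonal projection in $L^2(S)$ that averages over each base cell with $x_n$ fixed. Take $F$ from Corollary 2 with $s=1/k$. The expected squared difference of two independent copies of a variable is twice its variance, so

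$$E\,v(M_Z(L)\triangle L)=2\|\mathbf 1_L-\Pi\mathbf 1_L\|^2\le2\|\mathbf 1_L-\Pi F\|^2\le4\|\mathbf 1_L-F\|^2+4\|F-\Pi F\|^2.$$

On a box with sides $\ell_i$, the Poincaré inequality bounds the variance of $F$ by the average of $\sum_i\ell_i^2(\partial_iF)^2$. By (2),

$$\|F-\Pi F\|^2\le\frac{400}{k^2}\int_S\sum_iw(x_i)^2(\partial_iF)^2.$$

Now (8) proves (i).

(ii) If $x$ and $x'$ lie in the same cell, then (2) and the Cauchy–Schwarz inequality give

$$|a\cdot(x-x')|\le20\sqrt n\,\nu_H(x)/k$$

for every halfspace $H$. If the cell contains a point of $L$, then $g_H(x)\le20\sqrt n/k$ for every $H$ in the family defining $L$. If it contains a point outside $L$, then $g_H(x)\ge-20\sqrt n/k$ for some $H$. The cells in question thus lie in $\{|G|\le20\sqrt n/k\}$, and Theorem 1 applies.

For the tolerant partition, take $k=\lceil C_1n^{1/4}/\varepsilon\rceil$ and a realization of the $Z_b$ with error at most $\varepsilon$. Each column is cut into at most three boxes.

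For the exact partition, take $k=\lceil Cn^{3/4}/\varepsilon\rceil$. Within a column, the cells contained in $L$ are consecutive, and so are the cells meeting $L$. After merging, each column has at most five boxes. $\square$

**Theorem 4** Let $f$ be quasiconvex and evaluated without noise. Graded PBnB uses $N_0+qk^{n-1}$ evaluations and returns at most $5k^{n-1}$ boxes. With probability at least $1-\alpha$, the interval $[y^-,y^+]$ contains $y(\delta,S)$ and

$$v(M\setminus L(\delta,S))\le\varepsilon,\qquad v(P\cap L(\delta,S))\le\varepsilon,\qquad v(U)\le v(\{y^-<f\le y^+\})+2\varepsilon.$$

*Proof.* Condition on Step 1, and put $A^\pm=\{f\le y^\pm\}$. These convex sets meet each sampled line in two nested intervals, which gives the count of boxes.

Let $A$ be either set. The volume $v(M_Z(A)\triangle A)$ is a sum of independent contributions from the columns. Each lies in $[0,(10/k)^{n-1}]$ by (2), and their total mean is at most $\varepsilon/4$ by Theorem 3. Chernoff's bound shows that the sum exceeds $\varepsilon/2$ with probability at most

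$$\exp\big(-\varepsilon(k/10)^{n-1}/12\big)\le\alpha/4.$$

Rounding each interval to the pieces whose midpoints it contains adds an error of at most $1/q\le\varepsilon/2$. With probability at least $1-\alpha/2$, we therefore have both $v(M\triangle A^-)\le\varepsilon$ and $v((S\setminus P)\triangle A^+)\le\varepsilon$.

With probability at least $1-\alpha/2$, the interval covers the quantile, and then $A^-\subset L(\delta,S)\subset A^+$. The three inequalities follow. $\square$

We turn to lower bounds. Because a tolerant box may cross the boundary, it is not enough to estimate the largest box inside $L$. Instead we compare two thin slabs on opposite sides of a facet. The next lemma shows that a box cannot favor the inner slab unless it is small in all directions but one.

**Lemma 5** Let $V$ be a sum of independent variables that are uniform on intervals of lengths $b_1,\dots,b_n$. Suppose $0<t\le\sigma$ and $\sum_i\min(b_i,\sigma)^2\ge2\sigma^2$. Then, for every real $r$,

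$$P(r-t<V\le r)-P(r<V\le r+t)\le C(t/\sigma)^2\,E\,e^{-|V-r|/\sigma}.$$

*Proof.* A uniform variable of width $b_i>\sigma$ is the sum of a uniform variable of width $b_i/\lceil b_i/\sigma\rceil\in(\sigma/2,\sigma]$ and an independent discrete variable. Greedily choose two disjoint groups of indices, in each of which $\sum\min(b_i,\sigma)^2$ lies in $[\sigma^2/2,3\sigma^2/2)$.

We can then write $V=V_1+V_2+V_3$ with independent terms. Each of $V_1$ and $V_2$ is a sum of centered uniform variables whose squared widths total between $\sigma^2/8$ and $3\sigma^2/2$.

For $j=1,2$, the density $p_j$ of $V_j$ is symmetric and unimodal. A weighted sum $\sum_i\beta_iU_i$ of independent uniform variables on $[0,1]$ has density at most $\sqrt2/(\sum_i\beta_i^2)^{1/2}$ (Ball 1986), so $p_j(0)\le4/\sigma$. Hoeffding's lemma gives $Ee^{|V_j|/\sigma}\le C$. Writing $|dp_j|$ for the variation measure of $p_j$ and integrating by parts,

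$$\sup_z\,p_j(z)e^{|z|/\sigma}\le\int e^{|z|/\sigma}\,|dp_j|(z)=2p_j(0)+\sigma^{-1}Ee^{|V_j|/\sigma}\le C/\sigma.$$

The density $p=p_1*p_2$ therefore satisfies $|p'(z)|\le C\sigma^{-2}e^{-|z|/\sigma}$ almost everywhere.

Condition on $V_3$ and put $r'=r-V_3$. The difference of the two probabilities is

$$\int_{r'-t}^{r'}\big(p(z)-p(z+t)\big)\,dz\le C(t/\sigma)^2e^{-|r'|/\sigma}.$$

Since $E|V_1+V_2|\le\sigma/2$, Jensen's inequality gives $E[e^{-|V-r|/\sigma}\mid V_3]\ge e^{-1/2}e^{-|r'|/\sigma}$. Averaging over $V_3$ completes the proof. $\square$

**Theorem 6** There are absolute constants $c,\varepsilon_1>0$ such that the following hold for all $n\ge2$, $0<\delta\le1/4$ and $0<\varepsilon\le\varepsilon_1\delta$.

(i) There is a convex polytope $L\subset S$ of volume $\delta$ such that every union $M$ of disjoint boxes with $v(M\triangle L)\le\varepsilon$ has more than $(c\delta n^{1/4}/\varepsilon)^{n-1}$ boxes.

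(ii) There is a convex polytope $L\subset S$ of volume $\delta$ such that every union $M\subset L$ of boxes, disjoint or not, with $v(L\setminus M)\le\varepsilon$ has more than $(c\delta n^{3/4}/\varepsilon)^{n-1}$ boxes.

*Proof.* It suffices to find, for $\varepsilon\le\varepsilon_1$, polytopes with $v(L)\ge1/4$ that satisfy the bounds without the factor $\delta$. Indeed, take such a polytope for the tolerance $\varepsilon/\delta$, and compress its first coordinate by the factor $\delta/v(L)\in[\delta,1]$. An approximation of the compressed polytope with error $\varepsilon$ can be restricted to the compressed cube and stretched back. Its error is then at most $\varepsilon/\delta$.

*The polytope.* Rescale $S$ to the cube of side $\sqrt{12/n}$ centered at the origin, and let $v$ be its uniform probability measure. Under $v$, the variable $|x|^2$ has mean $1$ and variance $4/(5n)$. Put

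$$r=n^{1/4},\qquad \kappa=1/20,\qquad m=\kappa re^{r^2/2}.$$

Let $\mathcal A$ be a Poisson process on $\mathbb R^n$ whose intensity is $m$ times the standard Gaussian measure. Following Nazarov (2003), define

$$L=\{x\in S:a\cdot x\le r\text{ for all }a\in\mathcal A\}.$$

For parameters $0<t\le\sigma\le1/(2r)$, define the inner and outer slabs

$$I_a=\{x\in S:r-t<a\cdot x\le r\},\qquad O_a=\{x\in S:r<a\cdot x\le r+t\}.$$

Let $J(x)$ count the $a\in\mathcal A$ with $x\in I_a\cup O_a$, and put

$$\Gamma=\sum_{a\in\mathcal A}v(L\cap I_a),\qquad R_1=\int J(J-1)\,dv,\qquad R_2=\sum_{a\in\mathcal A}\int e^{-|a\cdot x-r|/\sigma}\,dv.$$

*Expected values.* Fix $x\ne0$, and put $\rho=|x|$ and $\Xi(x)=e^{r^2(\rho^2-1)/2}$. Hoeffding's lemma gives $\int\Xi^2dv\le e^{9/8}$, so $\int\Xi\,dv\le2$. Let $\varphi$ be the standard normal density. For a standard Gaussian vector $a$, the density $p_x$ of $a\cdot x$ satisfies

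$$m\,p_x(z)=\kappa r\,\Xi(x)\,e^{-r(z-r)}\cdot\rho^{-1}\varphi\big((z-r\rho^2)/\rho\big).$$

For $z\ge r/2$, the factor $\rho^{-1}\varphi(\cdot)$ is at most $1$. This is clear if $\rho\ge1/2$, and otherwise it follows from $z-r\rho^2\ge1/4$. Thus

$$m\,p_x(z)\le\kappa r\,\Xi(x)\,e^{-r(z-r)}\qquad\text{for }z\ge r/2. \tag{9}$$

The count $J(x)$ is Poisson, with mean at most $Ctr\,\Xi(x)$ by (9). In $R_2$, the vectors with $a\cdot x<r/2$ contribute at most $me^{-r/(2\sigma)}\le\kappa re^{-r/(4\sigma)}\le Cr\sigma$ in expectation, and (9) handles the others. Hence

$$ER_1\le C(tr)^2,\qquad ER_2\le C\sigma r. \tag{10}$$

By (9), $P(x\notin L)\le\kappa\,\Xi(x)$. Markov's inequality then gives $P(v(L)<3/4)\le8\kappa$.

The shell $\{|\rho^2-1|\le r^{-2}\}$ has volume at least $1/5$, by Chebyshev's inequality. For $x$ in this shell we have $\Xi(x)\le2$, and so

$$P\big(x\in L,\ v(L)\ge3/4\big)\ge1-10\kappa=1/2.$$

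Moreover, $\rho^2\in[1/4,2]$ on the shell. For $r-t<z\le r$ it follows that

$$m\,p_x(z)\ge m\,p_x(r)=\frac{\kappa r}{\sqrt{2\pi}\,\rho}\exp\Big(-\frac{r^2(1-\rho^2)}{2\rho^2}\Big)\ge cr.$$

Adding one vector to $\mathcal A$ removes a volume of at most $1/2$ from $L$, by symmetry of the cube. The Mecke formula (Last and Penrose 2017) therefore gives an absolute constant $c_1>0$ with

$$E\big[\Gamma\,\mathbf 1\{v(L)\ge1/4\}\big]\ge m\int P\big(x\in L,\ v(L)\ge3/4\big)\int_{r-t}^rp_x(z)\,dz\,dv(x)\ge c_1tr. \tag{11}$$

*Proof of (i).* Fix $N>0$, and let $M$ be any union of at most $N$ disjoint boxes in $S$. Consider

$$\Psi=\sum_{a\in\mathcal A}(\mathbf 1_{I_a}-\mathbf 1_{O_a}).$$

Since $L$ misses every $O_a$, we have $\int_L\Psi\,dv=\Gamma$. Since $|\Psi|\le J\le1+J(J-1)$,

$$\int_M\Psi\,dv\ge\Gamma-v(M\triangle L)-R_1. \tag{12}$$

We now bound the left side from above. For a box $Q$ with sides $\ell_i$ and a vector $a$, put $b_i=|a_i|\ell_i$. Call $Q$ *thick for $a$* if $\sum_i\min(b_i,\sigma)^2\ge2\sigma^2$, and *thin for $a$* otherwise. Apply Lemma 5 to the uniform distribution on each thick box. Because the boxes are disjoint, all thick pairs $(Q,a)$ together contribute at most $C(t/\sigma)^2R_2$.

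If $Q$ is thin for $a$, then all $b_i$ except the largest are below $\sigma$, and their squares sum to less than $2\sigma^2$. Their product is at most $(2\sigma^2/(n-1))^{(n-1)/2}$. Integrating first along the coordinate with the largest $b_i$ gives

$$v(Q\cap I_a)\le\Big(\frac n{12}\Big)^{n/2}\frac{t\,(2\sigma^2/(n-1))^{(n-1)/2}}{\prod_i|a_i|}\le\frac{t\sqrt n\,\sigma^{n-1}}{\prod_i|a_i|}. \tag{13}$$

We also have $v(I_a)\le t\sqrt n/\max_i|a_i|\le t\sqrt n\,|a_1a_2|^{-1/2}$. The part of $I_a$ in thin boxes is bounded both by this quantity and by $N$ times (13), hence by their geometric mean. All thin pairs therefore contribute at most

$$R_3(\sigma)=t\sqrt n\,(N\sigma^{n-1})^{1/2}\sum_{a\in\mathcal A}|a_1a_2|^{-1/4}\prod_i|a_i|^{-1/2}.$$

A standard normal variable has finite absolute moments of orders $-3/4$ and $-1/2$, and $m\sqrt n\le rC^n$. Thus

$$ER_3(\sigma)\le tr\,C^n(N\sigma^{n-1})^{1/2}. \tag{14}$$

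Together with (12), we have shown that every such $M$ satisfies

$$v(M\triangle L)\ge\Gamma-R_1-C(t/\sigma)^2R_2-R_3(\sigma). \tag{15}$$

The right side does not depend on $M$.

Choose $t=4\varepsilon/(c_1r)$, $\sigma=\Lambda t$ and $N=(c_2/\sigma)^{n-1}$. Take the absolute constant $\Lambda$ large, and then $c_2$ and $\varepsilon_1$ small. Then $\sigma\le1/(2r)$, and by (10) and (14) each of the three subtracted terms in (15) has mean at most $c_1tr/6$. For the last term we use $n\le2(n-1)$. By (11), some realization of $\mathcal A$ satisfies

$$\Gamma\,\mathbf 1\{v(L)\ge1/4\}-R_1-C(t/\sigma)^2R_2-R_3(\sigma)\ge c_1tr/2=2\varepsilon.$$

For this realization $v(L)\ge1/4$, and every union of at most $N=(cn^{1/4}/\varepsilon)^{n-1}$ disjoint boxes has error at least $2\varepsilon$.

*Proof of (ii).* Let $Q\subset L$ be a box, and let $x^*$ be its vertex that maximizes $a\cdot x$. Then $Q\cap I_a$ lies in the simplex $\sum_i|a_i||x_i-x_i^*|\le t$ within one orthant at $x^*$. Since $n!\,(12/n)^{n/2}\ge n^{n/2}$,

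$$v(Q\cap I_a)\le\frac{t^n\,n^{-n/2}}{\prod_i|a_i|}.$$

This is at most the right side of (13) with $\sigma$ replaced by $\sigma'=t/\sqrt n$. Hence $\sum_av(M\cap I_a)\le R_3(\sigma')$ for any union $M\subset L$ of at most $N$ boxes.

The inequality $\mathbf 1\{J\ge1\}\ge J-J(J-1)$ gives $v(L\cap\bigcup_aI_a)\ge\Gamma-R_1$. Therefore

$$v(L\setminus M)\ge\Gamma-R_1-R_3(\sigma').$$

Choose $t$ as before and $N=(c_2/\sigma')^{n-1}=(cn^{3/4}/\varepsilon)^{n-1}$. The same use of (10), (11) and (14) gives a realization with $v(L)\ge1/4$ for which the right side is at least $2\varepsilon$. $\square$

Theorem 6 concerns only the final boxes. It applies however they were found, with or without noise. The next theorem shows that equal branching cannot reach these bounds. Its upper bound is the standard grid count, included for completeness.

**Theorem 7** Fix $B\ge2$ and $0<\delta\le1/4$. There are positive constants $C=C(B)$, $c=c(\delta,B)$ and $\varepsilon_0=\varepsilon_0(\delta,B)$ such that the following hold under equal branching, for $n\ge2$ and $0<\varepsilon\le\varepsilon_0$.

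(i) Every closed convex $L\subset S$ has an $\varepsilon$-exact partition with at most $(Cn/\varepsilon)^{n-1}$ boxes.

(ii) For some box $L$ of volume $\delta$, every $\varepsilon$-tolerant partition has at least $(cn/\varepsilon)^{n-1}$ boxes.

*Proof.* (i) Consider the uniform grid of side $1/k$. A cube that meets both $L$ and $S\setminus L$ lies between the dilation and the erosion of $L$ by $[-1/k,1/k]^n$. Perform these operations one coordinate at a time. Sections of a convex set are intervals, so each of the $2n$ steps changes the volume within $S$ by at most $2/k$. Such cubes thus have total volume at most $4n/k$, and there are at most $4nk^{n-1}$ of them.

Starting from $S$, divide every such cube into $B^n$ subcubes, until $k$ reaches the least power of $B$ that is at least $4n/\varepsilon$. The undecided volume is then at most $\varepsilon$. Summing over the levels, there are at most $1+8nBk^{n-1}$ boxes.

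(ii) Let $k$ be the largest power of $B$ with $k\le n\delta/(48\varepsilon)$. For small $\varepsilon_0$ we have $k\ge\max(n,1/\delta)$. Take

$$L=[0,1-1/(2k)]^{n-1}\times[0,\beta],$$

where $\beta\in[\delta,2\delta]$ is chosen so that $v(L)=\delta$. The number of cubes of side $1/k$ with exactly half their volume in $L$ is at least

$$K=(n-1)(k-1)^{n-2}\lfloor\beta k\rfloor\ge n\delta k^{n-1}/12.$$

Under equal branching, each grid cube either lies inside one box of the partition or contains a box of the partition. If there are fewer than $K/2$ boxes, more than $K/2$ of these half-filled cubes carry a single label. The error then exceeds $Kk^{-n}/4\ge n\delta/(48k)\ge\varepsilon$. Hence at least $K/2\ge(cn/\varepsilon)^{n-1}$ boxes are needed. $\square$

Theorems 3, 6 and 7 together establish Table 1.

**Corollary 8** Fix $0<\delta\le1/4$ and $B\ge2$. There are positive constants $c$, $C$ and $\varepsilon_0$, depending only on $\delta$ and $B$, with the following property. For all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$, and in each of the four settings of Table 1, the number of boxes needed for the worst closed convex level set of volume $\delta$ lies between

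$$(cn^\gamma/\varepsilon)^{n-1}\qquad\text{and}\qquad(Cn^\gamma/\varepsilon)^{n-1}.$$

## 4 Level Set Approximation without Subregions

For fixed $\varepsilon$, Corollary 8 says that boxes require a description of size $n^{(1/4+o(1))n}$. This cost belongs to the boxes and not to the level set. Corollary 2 also allows the low-degree algorithm of Linial, Mansour, and Nisan (1993), in the Gaussian form of Klivans, O'Donnell, and Servedio (2008), to be used on the cube. We know of no earlier bound that is subexponential in $n$ for all convex subsets of the solid cube.

**Theorem 9** Let $f$ be quasiconvex and evaluated without noise. Let $y$ be a given threshold, such as an endpoint from Step 1, and let $0<\varepsilon<1$. Put $D=\lceil C\sqrt n/\varepsilon^2\rceil$. From $N=\lceil8(n+1)^D/\varepsilon\rceil$ independent uniform evaluations, one can compute a set $M$ with

$$E\,v(M\triangle\{f\le y\})\le\varepsilon.$$

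*Proof.* Put $A=\{f\le y\}$, and let $\Phi$ be the standard normal distribution function. For a multi-index $\mathbf j$, let $h_{\mathbf j}(x)$ be the normalized Hermite polynomial in the variables $\Phi^{-1}(x_1),\dots,\Phi^{-1}(x_n)$. These functions form an orthonormal basis of $L^2(S)$, and at most $(n+1)^D$ of them have degree $|\mathbf j|\le D$.

Take $F$ from Corollary 2 for the set $A$, with $s=c\varepsilon n^{-1/4}$. The Gaussian tail estimate gives $\varphi(\Phi^{-1}(z))\le C(z(1-z))^{4/5}\le Cw(z)$. By the Hermite expansion of the Gaussian Dirichlet form and (8),

$$\sum_{\mathbf j}|\mathbf j|\,\langle F,h_{\mathbf j}\rangle^2=\int_S\sum_i\varphi(\Phi^{-1}(x_i))^2(\partial_iF)^2\le C\sqrt n/\varepsilon.$$

The squared distance from $\mathbf 1_A$ to the functions of degree at most $D$ is thus at most $2\|\mathbf 1_A-F\|^2+C\sqrt n/(\varepsilon D)$. This is at most $\varepsilon/8$ for a suitable choice of the constants in $s$ and $D$.

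Estimate each coefficient $\langle\mathbf 1_A,h_{\mathbf j}\rangle$ with $|\mathbf j|\le D$ by its sample mean, which has variance at most $1/N$. The resulting expansion $\hat p$ satisfies

$$E\|\hat p-\mathbf 1_A\|^2\le\varepsilon/8+(n+1)^D/N\le\varepsilon/4.$$

Set $M=\{\hat p\ge1/2\}$. Then $|\hat p-\mathbf 1_A|\ge1/2$ on $M\triangle A$, which proves the claim. $\square$

## 5 Conclusion

We determined, up to a constant factor per coordinate, how many subregions a box-based method needs for a convex level set. Grading the cuts and tolerating a small misclassified volume together reduce the base of the exponential from $n/\varepsilon$ to $n^{1/4}/\varepsilon$. In the worst case, no dynamic partitioning scheme improves this by more than a constant factor in the base. Graded PBnB attains the bound for noise-free quasiconvex functions. At fixed accuracy, $\exp(O(\sqrt n\ln n))$ evaluations suffice if boxes are given up.

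The results have limits. The constants are not optimized and we report no experiments, so the bounds do not show which scheme is best in small dimensions. The upper bounds assume convex level sets and continuous variables, and the two algorithms assume noise-free evaluations. Dynamic branching may still help greatly on particular functions. Finally, Theorem 6(i) uses the disjointness of the boxes, and we do not know whether overlapping boxes with tolerant labels can avoid the factor $n^{n/4}$.
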